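# Dominated Strategies in Spatial Potential Games: Finitely but Uncomputably Many Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask how many times dominated strategies can change the behavior of a large population as its noise level is lowered. Players occupy the square lattice, play a potential game with their four nearest neighbors, and follow the log-linear rule. The game has two main strategies, $B$ and $C$, and at most $k$ others, each dominated by both. A reversal is a change from almost everybody playing $B$ to almost everybody playing $C$, or back. Let $R(k)$ be the largest possible number of reversals when the tolerated fraction of deviating players is sufficiently small, depending on $k$. Miękisz gave an example with one dominated strategy and one reversal. We prove that $R(1)=1$, that $R(k)$ is finite for every $k$, and that $R(k)$ eventually exceeds every computable function of $k$. The lower bound holds with strictly dominated strategies and survives small symmetric perturbations of the payoffs.

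PACS: 05.20.-y, 05.50.+q

Keywords: spatial games, dominated strategies, ensemble stability, reentrant phase transitions, Pirogov–Sinai theory.

## 1. Introduction

A population playing a coordination game has several conventions on which it can settle. Occasional mistakes select among them. The usual selection criterion, stochastic stability [1, 2], fixes the number of players and sends the noise to zero. Miękisz [3] fixed the noise and let the number of players grow. He called a convention *ensemble stable* if almost all players then follow it.

Using the methods of Bricmont and Slawny [4], he showed that a dominated strategy can affect ensemble stability. In his example, $B$ is payoff dominant and risk dominant. Yet at intermediate noise almost everybody plays $C$, because a third, dominated strategy gives $C$ more cheap excitations. At lower noise the population passes to $B$ through a first-order phase transition.

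Here we determine how far this effect can go in potential games on the square lattice, when the additional strategies are dominated by both $B$ and $C$ and the tolerated fraction of deviating players is small. With one such strategy, a single reversal is the maximum. With $k$ of them, the number of reversals has a finite bound which does not depend on the payoffs. However, the best bound grows faster than every computable function of $k$.

Dominated strategies are known to affect stochastic stability [5, 6]; the case of local interactions is studied in [7]. Those results concern the zero-noise limit. Many phase transitions in temperature have been constructed in ferromagnets [8] and for continuous potentials of infinite range [9]. A recent exact solution of a decorated Ising model exhibits five [10]. Tilings, encoded in direction-dependent interactions, can prevent the convergence of Gibbs states at zero temperature [11]. Our setting is more restrictive. One symmetric matrix acts on all bonds, and only two phases compete, each a small perturbation of a homogeneous configuration. We know of no earlier bounds on the number of transitions in this setting, apart from the example in [3].

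The closest work to our construction comes from another field. Mančinska and Roberson [12] proved that it is undecidable whether two graphs receive equally many homomorphisms from every planar graph. Their result rests on parity gadgets of Cai–Fürer–Immerman type [13, 14] and on Slofstra's theory of solution groups [15, 16]. We borrow this mechanism to make the small excitations of $B$ and $C$ cancel exactly. To obtain reversals we must also control the excitations which do not cancel. For this we encode a continued fraction in the center of a finitely presented group. The dominant excitation then changes, as the noise is lowered, once for each step of the continued fraction.

In Section 2, we define the model and state the results. In Section 3, we describe the coexistence of the two conventions. Section 4 contains the upper bound and Section 5 the construction. Section 6 is a discussion. Technical proofs are given in three appendices.

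## 2. Spatial Games with Dominated Strategies

Let $S$ be a finite set of strategies and $U$ a symmetric payoff matrix. Every potential game can be put in this form by adding constants to columns, which changes neither the dynamics nor dominance.

Players occupy the torus $\Lambda=(\mathbf Z/L\mathbf Z)^2$. Player $i$ receives the sum of $U(X_i,X_j)$ over the four neighbors $j$. At each step a randomly chosen player selects a strategy with probability proportional to the exponential of $\beta$ times its payoff. Here $T=1/\beta$ is the noise level. The stationary state is
$$
\mu_\Lambda^T(X)\ \propto\ \exp\Big(\beta\sum_{\{i,j\}}U(X_i,X_j)\Big),\tag{2.1}
$$
where the sum is over nearest-neighbor bonds. We write $X^s$ for the configuration in which everybody plays $s$.

**Definition 1** [3]. $X^s$ is *$\epsilon$-ensemble stable* at the noise level $T$ if $\mu_\Lambda^T(X_i\ne s)<\epsilon$ for all sufficiently large $L$.

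Let $\mathcal G_k$ be the class of symmetric matrices on $S=\{B,C\}\cup\mathcal D$, with $|\mathcal D|\le k$, such that
$$
U(a,s)\le\min\{U(B,s),U(C,s)\}\qquad(a\in\mathcal D,\ s\in S).\tag{2.2}
$$

**Definition 2.** A game has $n$ *$\epsilon$-reversals* if there are noise levels $T_0>\dots>T_n$ at which $X^B$ and $X^C$ are alternately $\epsilon$-ensemble stable. Let $R(k,\epsilon)$ be the supremum of such $n$ over $\mathcal G_k$, and put $R(k)=\inf_{\epsilon>0}R(k,\epsilon)$.

**Example 1** ([3], Example 5). With the strategies ordered as $A,B,C$, let
$$
U=\begin{pmatrix}0&0.1&1\\0.1&2+\alpha&1\\1&1&2\end{pmatrix}.
$$
This game belongs to $\mathcal G_1$. For small $\alpha>0$, it passes from $C$ to $B$ as the noise decreases.

**Theorem 1.** *$R(k)$ is finite for every $k$. Moreover, $R(0)=0$ and $R(1)=1$.*

**Theorem 2.** *For every computable function $f:\mathbf N\to\mathbf N$, we have $R(k)\ge f(k)$ for all sufficiently large $k$.*

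Theorem 2 follows from a more detailed statement.

**Theorem 3.** *Let $f\ge1$ be computable. There is a constant $c$ such that, for every $n\ge1$, there are games $U_\alpha\in\mathcal G_{cn}$, $0<\alpha<1$, and numbers $t_1>\dots>t_{2f(n)}>0$ with the following properties.*

*(a) The restriction of $U_\alpha$ to $\{B,C\}$ is $\begin{pmatrix}2&1\\1&2\end{pmatrix}$, and all inequalities (2.2) are strict.*

*(b) Let $\epsilon>0$ and let $\alpha$ be sufficiently small. At the noise level $T_j=t_j/\log(1/\alpha)$, the configuration $X^B$ is $\epsilon$-ensemble stable for odd $j$, and $X^C$ is $\epsilon$-ensemble stable for even $j$. Between any two successive levels, the two phases coexist at some $T$.*

*(c) For each such $\epsilon$ and $\alpha$, the conclusions of (b) hold for all symmetric matrices sufficiently close to $U_\alpha$.*

By (c), we may increase $U(B,B)$ slightly. Then $B$ is payoff dominant and risk dominant, and $X^B$ is the only stochastically stable configuration, as in Example 1.

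To deduce Theorem 2, we may assume that $f$ is positive and nondecreasing. Apply Theorem 3 to $n\mapsto f(n^2)$ and take $n=\lfloor k/c\rfloor$. For large $k$ we have $n^2\ge k$, so $R(k)\ge2f(k)-1$.

## 3. Coexistence of Conventions

Put $\omega_i=+1,-1,0$ according as $X_i=B$, $X_i=C$, or $X_i\in\mathcal D$. Let $u(B)=U(B,B)/2$ and $u(C)=U(C,C)/2$, and let $u(a)$ be their average for $a\in\mathcal D$. Define
$$
w(s,s')=e^{\beta(U(s,s')-u(s)-u(s'))},\qquad h=\beta\big(U(B,B)-U(C,C)\big).\tag{3.1}
$$
A bond is *good* if its ends play $BB$ or $CC$, and *bad* otherwise. The weight in (2.1) is proportional to $e^{h\sum\omega_i}$ times the product of $w$ over the bad bonds. We write $w$ for the vector of weights of bad pairs and $|w|$ for its maximum norm.

Identify the sites of $\mathbf Z^2$ with unit squares, and draw the dual edges which cross bad bonds. Consider a finite connected component of these edges. Along the boundary of each of its faces $\Phi$, the variable $\omega$ has a constant value $\omega(\Phi)$, since a walk along that boundary crosses only good bonds. A face labelled $0$ is a single square.

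The component together with these labels is a *contour* $\gamma$. Its *sign* is the label of the unbounded face, and $|\gamma|$ is its number of edges. The weight $\rho(\gamma)$ is the product of $w$ over the bonds crossing $\gamma$, summed over the choices of strategies from $\mathcal D$ on its $0$-faces.

Let $\bar\gamma$ be $\gamma$ with $+$ and $-$ exchanged, and put $\bar\rho(\gamma)=\rho(\bar\gamma)$. A primed sum contains one representative of each translation class. In Appendix A we fix a large absolute constant $\tau$, for which in particular $\sum'_\gamma e^{-\tau|\gamma|}\le1$. Define
$$
\|\rho\|=\sup_\gamma|\rho(\gamma)|e^{(\tau+10)|\gamma|},\qquad
\ell(\rho)=\frac12{\sum_{\gamma\text{ of sign }+}}'\big(\bar\rho(\gamma)-\rho(\gamma)\big).\tag{3.2}
$$
Put $\delta_k=e^{-\tau-10}/(16(k+1))$. Since $|\rho(\gamma)|\le((k+1)|w|)^{|\gamma|}$, we have
$$
\|\rho\|\le |w|/(16\delta_k)\qquad\text{for }|w|\le2\delta_k.\tag{3.3}
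$$

**Proposition 1.** *Let $|\mathcal D|\le k$. There is a function $\varphi(w)$, holomorphic in the complex polydisc $|w|<2\delta_k$, real for real $w$, and bounded in modulus by $1$, with the following properties.*

*(a) $|\varphi(w)-\ell(\rho)|\le c\,\|\rho\|\,\|\rho-\bar\rho\|$, where $c$ is an absolute constant.*

*(b) Suppose that the weights (3.1) satisfy $|w|\le\delta_k$, and put $\epsilon=|w|/(4\delta_k)$. If $h>\varphi(w)$, then $X^B$ is $\epsilon$-ensemble stable. If $h<\varphi(w)$, then $X^C$ is $\epsilon$-ensemble stable. If $h=\varphi(w)$, then the boundary conditions $B$ and $C$ give different Gibbs states, and neither $X^B$ nor $X^C$ is $\frac14$-ensemble stable.*

This is a form of the Pirogov–Sinai theorem [17], with analyticity of the coexistence surface [18] and the periodic state at coexistence [19]. We need analyticity at $w=0$ and the precise estimate (a), so we give a proof in Appendix A.

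## 4. The Number of Reversals Is Finite

**Proof of Theorem 1.** Suppose that $U\in\mathcal G_k$ has $n\ge1$ $\epsilon$-reversals, at $\beta_0<\dots<\beta_n$, where $\epsilon\le1/10$. We first show that Proposition 1 applies at all these levels.

Put $a_s=U(s,s)-U(B,C)$ for $s=B,C$. We may assume that $a_B\ge a_C$. By (2.2), every bad pair has payoff at most $U(B,C)$. Hence $|w|\le e^{-\beta a_C}$.

If $X^s$ is $\epsilon$-ensemble stable, a player and the four neighbors all play $s$ with probability at least $1-5\epsilon$. Changing the central player to the other main strategy multiplies this probability by $e^{-4\beta a_s}$. Therefore
$$
e^{-4\beta a_s}\le2\epsilon.\tag{4.1}
$$
If $X^C$ is the stable configuration at $\beta_0$, this gives $|w|\le(2\epsilon)^{1/4}$ for all $\beta\ge\beta_0$.

Otherwise $X^C$ is stable at $\beta_1$. For small $\epsilon$, Proposition 1 applies there and gives $h(\beta_1)\le1$. Thus $\beta_0(a_B-a_C)\le1$, and we can use (4.1) for $B$ at $\beta_0$. In both cases,
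$$
|w|\le e\,(2\epsilon)^{1/4}\qquad\text{for all }\beta\ge\beta_0.
$$
Choose $\epsilon$, depending only on $k$, so that the right side is at most $\delta_k$. Then $h-\varphi(w)$ has strictly alternating signs at $\beta_0,\dots,\beta_n$.

We use the following theorem of van den Dries and Miller [20]. Expand the real field by the exponential function and by the restrictions to compact boxes of functions analytic near those boxes. This structure is o-minimal. In particular, the fibers of a definable subset of $\mathbf R^m\times\mathbf R$ over $\mathbf R^m$ have a uniformly bounded number of connected components.

For each value of $|\mathcal D|\le k$, the set
$$
\{(U,\beta):\ \beta>0,\ |w|\le\delta_k,\ h>\varphi(w)\}
$$
is definable, because $\varphi$ is analytic near the closed box $|w|\le\delta_k$. Its fiber over our game has at least $n/2$ components. Hence $R(k)<\infty$.

If $\mathcal D$ is empty, then $\rho=\bar\rho$ and $\varphi=0$. The sign of $h$ does not depend on $\beta$, so $R(0)=0$.

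Now let $\mathcal D=\{A\}$. Put $x=w(A,B)$, $y=w(A,C)$ and $M=\max(|x|,|y|)$. A contour with a $0$-face has at least four edges of weight $x$ or $y$. Thus, for complex $w$,
$$
|\rho(\gamma)-\bar\rho(\gamma)|\le|\gamma|\,|x-y|\,M^3|w|^{|\gamma|-4}.
$$
The only contours with four edges are unit squares. Proposition 1(a) therefore gives
$$
\varphi=\tfrac12(y-x)(P+\chi),\qquad P=x^3+x^2y+xy^2+y^3,\tag{4.2}
$$
where $\chi$ is holomorphic and $\chi=O(|w|M^3)$. Every monomial of $\chi$ has total degree $d\ge4$ and degree at least three in $x,y$. Its coefficient is at most exponential in $d$.

Along the curve (3.1), a monomial $m$ satisfies $\beta\,dm/d\beta=m\log m$. For the monomials of $\chi$ and small $|w|$, we have $m|\log m|\le dM^3|w|^{d-3}|\log M|$. Consequently,
$$
\beta\frac{d\chi}{d\beta}=O\big(|w|M^3|\log M|\big),\qquad
\beta\frac{dP}{d\beta}\le-3M^3|\log M|.
$$
So $P+\chi$ is positive and decreasing for $\beta\ge\beta_0$, if $\epsilon$ is small enough.

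Write $x=e^{-\beta a}$ and $y=e^{-\beta b}$ with $a,b>0$. The function $(y-x)/\beta=\int_b^ae^{-\beta s}ds$ has constant sign and nonincreasing modulus. Hence $\varphi/\beta$ is monotone. Since $h/\beta$ is constant, there is at most one reversal.

Finally, in Example 1 with $\alpha=0$, formula (4.2) gives $\varphi>0=h$ at any large $\beta$. At that $\beta$, the inequality $\varphi>h$ persists for small $\alpha>0$. As $\beta\to\infty$, however, $h=\alpha\beta\to\infty$. Thus $R(1)=1$. ∎

## 5. Games with Many Reversals

A *parity system* consists of finitely many *variables* and *clauses*. A clause is a triple or a pair of distinct variables. One triple is *marked*, and each pair is of *kind 1* or of *kind 2*. Variables and clauses together are called *types*.

A *diagram* on a finite connected set $F\subset\mathbf Z^2$ assigns a type to each site of $F$ and declares some bonds inside $F$ *active*. It must satisfy three conditions.

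1. An active bond joins a variable to a clause containing it. We say that the bond *carries* that variable.
2. A site whose type is a variable has an even number of active bonds.
3. At a site whose type is a clause, the numbers of active bonds carrying the variables of that clause are all even or all odd. The site is called even or odd accordingly.

A diagram is *odd* if it has an odd number of odd sites of the marked type. Let $n_1$ be the number of active bonds at pairs of kind 1. Let $n_2$ be the number of sites occupied by pairs of kind 2.

Put $Q=26$ and
$$
d_0=1,\qquad d_1=Q^2,\qquad d_{i+1}=Q^2d_i+d_{i-1}.
$$

**Proposition 2.** *Let $f\ge1$ be computable. For every $n\ge1$, there is a parity system with $O(n)$ types, the constant depending only on $f$, with the following properties. Put $t=f(n)$, fix $0\le i<t$, and write $\nu_1=n_1/d_i$ and $\nu_2=2n_2/d_{t-i}$.*

*(a) There is an odd diagram, on some set $F_i$, with $\nu_1=\nu_2=12$.*

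*(b) Every odd diagram satisfies $\min(\nu_1,\nu_2)\ge1$ or $\nu_1+\nu_2\ge Q^2$.*

The proof is in Appendix B. Fix such a system and let $N$ be its number of types.

**Example 2.** For $\eta=\pm1$, let $\Sigma_\eta$ be the set of types equipped with signs as follows. A variable $x$ is equipped with one sign $\xi_x$. A clause is equipped with a sign $\xi_x$ for each of its variables. The product of these signs must be $\eta$ for the marked triple, and $1$ for every other clause.

The dominated strategies are the triples $(\sigma,g,a)$ with $\sigma,g\in\{+,-\}$ and $a\in\Sigma_{\sigma g}$. There are at most $16N$ of them. We call $(\sigma,g)$ the *family* of the strategy. We also put $\sigma(B)=+$ and $\sigma(C)=-$.

Let $H\ge1$ be a constant to be chosen below, and put
$$
\kappa_+=\alpha,\qquad\kappa_-=\alpha^Q,\qquad H_+=QH,\qquad H_-=H.
$$
Define costs by $c(B)=c(C)=0$. A dominated strategy costs $3+H_g/4$ if its type is a pair of kind 2, and $3$ otherwise.

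Suppose that $s,s'$ belong to the same family and that their types are a variable $x$ and a clause containing $x$. Then put $I(s,s')=\kappa\,\xi_x\xi'_x$, where $\kappa=\kappa_g$ if the clause is a pair of kind 1, and $\kappa=1$ otherwise. In all other cases put $I(s,s')=0$. The payoffs are
$$
U_\alpha(s,s')=1+\mathbf 1_{\{\sigma(s)=\sigma(s')\}}-c(s)-c(s')+I(s,s').\tag{5.1}
$$

Here is the idea. The families with $\sigma=+$ are the cheap excitations of $X^B$, and those with $\sigma=-$ are the cheap excitations of $X^C$. They differ only in the sign of the marked triple, which only odd diagrams detect. Odd diagrams favor $B$ when $g=+$ and $C$ when $g=-$. The two values of $g$ charge opposite prices for $n_1$ and $n_2$. As the noise decreases, $n_2$ becomes more expensive relative to $n_1$, and the advantage passes back and forth.

**Proof of Theorem 3.** For a dominated strategy $a$ and any $s$,
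$$
U_\alpha(a,s)\le-c(s)<1-c(s)\le\min\{U_\alpha(B,s),U_\alpha(C,s)\}.
$$
This proves (a). We also have $h=0$ and $|w|=e^{-\beta}$.

The weight of a connected set $F$ occupied by one family is
$$
z_{\sigma,g}(F)=\sum\exp\Big(-4\beta\sum_{i\in F}c(X_i)+\beta\sum_{\{i,j\}\subset F}I(X_i,X_j)\Big),
$$
where the outer sum is over assignments of strategies from that family. Put
$$
\Delta_g(F)=z_{g,g}(F)-z_{-g,g}(F).
$$

Fix the types. On each bond joining a variable to a clause containing it, expand
$$
e^{\beta\kappa\xi\xi'}=\cosh\beta\kappa+\xi\xi'\sinh\beta\kappa.
$$
Call the bond active if the second term is chosen. The sum over the signs at a site vanishes unless condition 2 or 3 holds there. If it holds, the sum is $2$ or $4$, multiplied by $\eta=\sigma g$ at an odd marked site. Hence $\Delta_g(F)$ is twice a sum of positive terms, one for each odd diagram on $F$.

For $\beta\ge1$ and $0<\kappa\le1$, we have $\kappa\le\sinh\beta\kappa\le\kappa e^\beta$ and $1\le\cosh\beta\kappa\le e^\beta$. There are at most $2|F|$ bonds in $F$. The term of a diagram therefore lies between
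$$
e^{-12\beta|F|}\kappa_g^{n_1}e^{-\beta H_gn_2}
\quad\text{and}\quad
(4e^{-10\beta})^{|F|}\kappa_g^{n_1}e^{-\beta H_gn_2}.\tag{5.2}
$$

Write $\lambda=\log(1/\alpha)$ and $\beta=\theta\lambda/H$. Then $\kappa_g^{n_1}e^{-\beta H_gn_2}=e^{-\lambda E_g}$, where
$$
E_+=n_1+Q\theta n_2,\qquad E_-=Qn_1+\theta n_2.
$$
There are at most $(4N)^{|F|}$ diagrams on $F$. So, for large $\beta$,
$$
0\le\Delta_g(F)\le e^{-9\beta|F|}e^{-\lambda\min E_g},\tag{5.3}
$$
where the minimum is over all odd diagrams.

For $0\le i<t$, consider the two values
$$
\theta_i^+=\frac{2d_i}{Qd_{t-i}},\qquad\theta_i^-=\frac{2Qd_i}{d_{t-i}}.
$$
Since $d_{i+1}\ge Q^2d_i$, they are ordered as $\theta_0^+<\theta_0^-<\theta_1^+<\dots<\theta_{t-1}^-$. Put $m=d_i$ at $\theta_i^+$, and $m=Qd_i$ at $\theta_i^-$. Substitution gives
$$
\begin{array}{lll}
\theta=\theta_i^+:& E_+=m(\nu_1+\nu_2),& E_-=m(Q\nu_1+\nu_2/Q),\\[2pt]
\theta=\theta_i^-:& E_-=m(\nu_1+\nu_2),& E_+=m(\nu_1/Q+Q\nu_2).
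\end{array}
$$
Now fix $\theta=\theta_i^g$. By Proposition 2, an odd diagram on $F_i$ has $E_g=24m$, while every odd diagram has $E_{-g}\ge Qm=26m$.

Choose $H\ge12\,\theta_i^-|F_i|$ for all $i$, so that $12\beta|F_i|\le\lambda$. By (5.2) and (5.3),
$$
\Delta:={\sum_F}'\Delta_g(F)\ge e^{-25\lambda m},\qquad
\Delta_{-g}(F)\le e^{-9\beta|F|}e^{-26\lambda m}.\tag{5.4}
$$
In Appendix C we deduce from (5.3) and (5.4) that
$$
\varphi(w)=-\tfrac12\,g\,\Delta\,(1+o(1))\qquad\text{as }\alpha\to0.\tag{5.5}
$$

Since $h=0$, Proposition 1 selects $X^B$ at $\theta_i^+$ and $X^C$ at $\theta_i^-$. The tolerance $\epsilon=e^{-\beta}/(4\delta_k)$, with $k=16N$, tends to zero with $\alpha$. The numbers $t_j$ are the $2t$ values $H/\theta_i^{\pm}$.

By continuity, $h=\varphi(w)$ somewhere between any two successive levels. This proves (b). We have used only finitely many strict inequalities which depend continuously on $U$, so (c) follows. ∎

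## 6. Discussion

We counted the reversals which dominated strategies can cause in potential games on the square lattice. The single reversal in [3] is optimal for one dominated strategy. For any fixed number of them, the count is bounded uniformly in the payoffs, but no computable formula gives such a bound for all $k$. All of this takes place in a region where the contour expansion converges and the coexistence surface is analytic.

Our examples use very small $\alpha$ and very large $H$, and the open sets in Theorem 3(c) may be very small. We make no claim about typical payoffs. We also do not know the value of $R(2)$.

Planarity is essential to our proof of Proposition 2(b). It would be interesting to know whether the number of reversals has a computable bound on $\mathbf Z^3$. The upper bound uses Gibbs states, and it says nothing about nonpotential games.

## Appendix A

We prove Proposition 1.

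**Cluster expansion.** Write $\|K\|_\tau=\sup_\gamma|K(\gamma)|e^{\tau|\gamma|}$ for translation-invariant complex contour weights $K$. Let $V$ be a finite set of dual vertices, and let $\partial V$ be the set of dual edges leaving $V$. For $q=\pm1$, let $Z_q(V;K)$ be the sum of $\prod K(\gamma)$ over families of vertex-disjoint contours of sign $q$ with all vertices in $V$.

The number of contours of length $n$ through a vertex is at most exponential in $n$. The Kotecký–Preiss theorem [21] thus gives an absolute $\tau$ such that, for $\|K\|_\tau\le1$,
$$
\log Z_q(V;K)=s_q(K)|V|+b_q(V;K),\qquad|s_q|\le1,\qquad|b_q|\le|\partial V|.\tag{A.1}
$$
The functions $s_q$ and $b_q$ are holomorphic in $K$ and vanish at $0$. The linear part of $s_q$ is $\sum'K(\gamma)$ over contours of sign $q$. Clusters through a given vertex with total length at least $n$ contribute at most $e^{-n}$ in modulus. We take $\tau$ so large that, in addition, the sum of $e^{-\tau|\gamma|}$ over contours surrounding a given site is at most $1$.

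Suppose that the complement of $V$ is connected. Let $\Xi_q(V)$ be the sum of $e^{h\sum(\omega_i-q)}\prod\rho(\gamma)$ over configurations equal to $q$ far away whose contours have all vertices in $V$.

For a bounded face $\Phi$ of a contour, let $|\Phi|$ be its number of sites and $V_\Phi$ the set of dual vertices strictly inside it. Summing over external contours and iterating gives $\Xi_q(V)=Z_q(V;K)$, where, for $\gamma$ of sign $q$,
$$
K(\gamma)=\rho(\gamma)\prod_\Phi e^{h(\omega(\Phi)-q)|\Phi|}\prod_{\omega(\Phi)=-q}\frac{\Xi_{-q}(V_\Phi)}{\Xi_q(V_\Phi)}.\tag{A.2}
$$

**The coexistence surface.** Put $h(K)=(s_-(K)-s_+(K))/2$. For $\gamma$ of sign $q$, define
$$
E(\gamma;K)=h(K)\sum_\Phi(\omega(\Phi)-q)(|\Phi|-|V_\Phi|)+\sum_{\omega(\Phi)=-q}\big(b_{-q}(V_\Phi;K)-b_q(V_\Phi;K)\big).
$$
A contour has at most $|\gamma|$ vertices. Associating each site with its upper right corner shows that the numbers $|\Phi|-|V_\Phi|$ are nonnegative, with sum at most $|\gamma|$. Also $\sum_\Phi|\partial V_\Phi|\le4|\gamma|$. Hence $|E(\gamma;K)|\le10|\gamma|$.

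Let $\rho$ be any translation-invariant complex weight with $\|\rho\|\le1/4$. The map $K\mapsto\rho\,e^{E(\cdot\,;K)}$ sends the unit ball into the ball of radius $\|\rho\|$. By Cauchy's estimate, its Lipschitz constant on the ball of radius $1/2$ is at most $2\|\rho\|$. It therefore has a unique fixed point $K_\rho$ there. Since $E(\gamma;0)=0$,
$$
\|K_\rho\|_\tau\le\|\rho\|,\qquad\|K_\rho-\rho\|_\tau\le2\|\rho\|^2.
$$
The iterates starting from $0$ converge uniformly. So $K_\rho$ depends holomorphically on any parameters on which $\rho$ does.

Define $\varphi=h(K_\rho)$. By (3.3), this is a holomorphic function of $w$ for $|w|<2\delta_k$. It is real for real $w$, and $|\varphi|\le1$.

As a function of $\rho$, it satisfies $\varphi(\bar\rho)=-\varphi(\rho)$ and $\varphi(\rho)=\ell(\rho)+O(\|\rho\|^2)$. Let $\|\rho\|\le1/8$ and put $\rho_\pm=(\rho\pm\bar\rho)/2$. If $\rho_-=0$, then $\varphi=\ell=0$. Otherwise consider
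$$
\zeta\mapsto(\varphi-\ell)(\rho_++\zeta\rho_-)
$$
on the disc $|\zeta|\le\|\rho\|/\|\rho_-\|$, whose radius is at least $1$. This function vanishes at $0$ and is $O(\|\rho\|^2)$. The Schwarz lemma at $\zeta=1$ proves (a).

**Selection.** Let the weights be given by (3.1), and first suppose that $h=\varphi$. Then $s_{-q}-s_q=2qh$ at $K_\rho$. Induction on $|V|$, using (A.1) and (A.2), gives $\Xi_q(V)=Z_q(V;K_\rho)$.

With boundary condition $q$, the probability that $\gamma$ is an external contour is at most $K_\rho(\gamma)$. Hence
$$
\mathrm{Prob}_q(\omega_i\ne q)\le\|\rho\|.\tag{A.3}
$$
In particular, the two boundary conditions give different Gibbs states.

Keep $w$ fixed and let $p(h)$ be the pressure. It is convex and does not depend on boundary conditions. By (A.3), its right derivative at $\varphi$ is at least $1-2\|\rho\|$. For $h>\varphi$, convexity implies that the mean of $\omega_i$ on the torus has lower limit at least $1-2\|\rho\|$. Thus
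$$
\limsup_{L\to\infty}\mu^T_\Lambda(X_i\ne B)\le2\|\rho\|<|w|/(4\delta_k).
$$
The case $h<\varphi$ is symmetric.

It remains to treat the torus at $h=\varphi$, for which we follow [19]. Call a component of bad dual edges *long* if its diameter is at least $L/4$. The other components are planar contours, and they cannot surround long ones.

Fix the union $\Upsilon$ of the long components, together with the labels of its faces. In a face labelled $q$, the sum over short contours is a partition function with weights $K_\rho$. Its cluster expansion differs from the planar one only in clusters of length at least $L/4$. Put $p_0=h+s_+=-h+s_-$. As in the estimate of $E$, the total weight associated with $\Upsilon$ is at most
$$
\rho(\Upsilon)\exp\big(p_0L^2+10|\Upsilon|+o(1)\big).
$$
The bound preceding (3.3) gives $\rho(\Upsilon)\le e^{-(\tau+10)|\Upsilon|}$. Every long component has at least $L/4$ edges, so the sum over nonempty $\Upsilon$ is $o(e^{p_0L^2})$.

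Empty $\Upsilon$ gives two terms, one for each label, and each equals $\exp(p_0L^2+o(1))$. The estimate (A.3) holds within each of them. Hence both $B$ and $C$ have probability at least $(1-\|\rho\|)/2-o(1)>1/4$. This completes the proof. ∎

## Appendix B

We prove Proposition 2. By an *involution* we mean any element whose square is $1$. All constants in this appendix may depend on $f$ but not on $n$.

**Step 1: a lattice.** Put $t=f(n)$ and
$$
v_i=(d_i,(-1)^id_{t-i}),\qquad0\le i\le t.
$$
Then $v_{i+1}=Q^2v_i+v_{i-1}$ for $1\le i<t$. So all consecutive pairs $v_i,v_{i+1}$ generate the same lattice, and
$$
|\det(v_i,v_{i+1})|=d_id_{t-i-1}+d_{i+1}d_{t-i}\ge Q^2d_id_{t-i}.
$$

Let $A_n$ be the abelian group generated by $e_1,e_2,e_3$, with the relations $e_3^2=1$ and $e_1^pe_2^{p'}=e_3$ for $(p,p')=v_0,v_1$. The equation $e_1^pe_2^{p'}=e_3$ holds exactly when $(p,p')=m_0v_0+m_1v_1$ with $m_0+m_1$ odd. Since $Q^2$ is even, every $v_i$ is a solution.

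Fix $0\le i<t$. A solution is either a nonzero integer multiple of $v_i$, or has determinant with $v_i$ at least $Q^2d_id_{t-i}$ in modulus. Therefore every solution satisfies
$$
\min\Big(\frac{|p|}{d_i},\frac{|p'|}{d_{t-i}}\Big)\ge1
\quad\text{or}\quad
\frac{|p|}{d_i}+\frac{|p'|}{d_{t-i}}\ge Q^2.\tag{B.1}
$$

**Step 2: a short presentation with $A_n$ in the center.** We use Higman's theorem [22]: every finitely generated, recursively presented group embeds in a finitely presented group. Embeddings which preserve the center are studied in [23]. We need a bound on lengths, and so we argue directly.

The group $A=\bigoplus_nA_n$ is recursively presented, because $f$ is computable. List its generators as $c_1,c_2,\dots$, three for each $n$ in order. Take the free product of $A$ with the free group on $x,y$. Each of the families
$$
(y^jxy^{-j})_{j\ge1},\qquad(c_jy^jxy^{-j})_{j\ge1}
$$
freely generates a free subgroup, as one sees by killing $A$. Form the HNN extension which conjugates the first family to the second. It contains $A$, has three generators, and is recursively presented. In it, $c_j$ is a word of length $O(j)$.

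Embed this group in a finitely presented one. Write each generator of the latter as a product of two new involutions. This amounts to amalgamating with dihedral groups along cyclic subgroups, so it is again an embedding. We obtain a single finitely presented group $P$, generated by involutions, which contains every $A_n$. The generators of $A_n$ are words of length $O(n)$ in $P$.

Define $G_n$ by adjoining to $P$ an involution $z$, and requiring that
$$
r_1=(e_1z)^2,\qquad r_2=(e_2z)^2,\qquad J=(e_3z)^2
$$
be central. We have $ze_1z=e_1^{-1}r_1$, and similarly for $e_2$ and $e_3$. Conjugating a relation of $A_n$ by $z$ thus shows that $r_1,r_2,J$ satisfy the same relation.

They satisfy no others. Indeed, let $z$ act on $A_n\times A_n$ by the automorphism $(a,b)\mapsto(a^{-1},ab)$, whose square is the identity. Form the amalgam
$$
(P\times A_n)\ *_{A_n\times A_n}\ \big((A_n\times A_n)\rtimes\mathbf Z_2\big).
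$$
In this group $((a,1)z)^2=(1,a)$, which is central. So $G_n$ maps to the amalgam, and $r_1,r_2,J$ map to the generators of the second copy of $A_n$.

Add $J$ to the generators of $G_n$. Now $G_n$ has a bounded number of generators, all involutions, and relators of total length $O(n)$. The elements $r_1,r_2$ are words of length $O(n)$. Moreover, $r_1^pr_2^{p'}=J$ holds exactly when $e_1^pe_2^{p'}=e_3$ in $A_n$.

**Step 3: the parity system.** To a parity system we associate a group $\Gamma$, the solution group of its triples [15, 16]. It is generated by the variables, which are involutions, and by a central involution $\iota$. The relations are $xyz=1$ for unmarked triples and $xyz=\iota$ for the marked one. The variables of a triple then commute.

Pairs are not imposed as relations. A *defect* of kind $l$ is a conjugate of $xx'$ or $x'x$, where $\{x,x'\}$ is a pair of kind $l$.

We can impose $xy=yx$ by a triple consisting of $x$, $y$ and a new variable. We can impose $aba=c$ by a gadget of Slofstra [16], which has seven new variables and six triples:
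$$
ay_1y_2=by_2y_3=y_3y_4y_5=ay_5y_6=cy_6y_7=y_1y_4y_7=1.\tag{B.2}
$$
These give $abac=y_1y_3y_5y_7=y_1y_4y_7=1$.

Conversely, let $a,b,c$ be involutions in any group, with $aba=c$ and $bc=cb$. Replace them by the scalar $2\times2$ matrices. Direct multiplication shows that (B.2) is solved by the involutions
$$
y_1=\begin{pmatrix}0&a\\a&0\end{pmatrix},\quad
y_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
y_3=\begin{pmatrix}0&b\\b&0\end{pmatrix},\quad
y_4=\begin{pmatrix}0&ba\\ab&0\end{pmatrix},
$$
$$
y_5=\mathrm{diag}(bab,a),\qquad y_6=\mathrm{diag}(cb,1),\qquad y_7=\mathrm{diag}(b,c).\tag{B.3}
$$

For each generator $s$ of $G_n$, take four variables $s^{(1)},\dots,s^{(4)}$. Take three more variables $\pi_2,\pi_3,\pi_4$. For a word $W$, let $W^{(m)}$ be the same word in the letters $s^{(m)}$. Impose the following relations, using separate new variables for each gadget.

1. For distinct $m,m'\in\{1,2,3\}$ and all generators $s,s'$, the variables $s^{(m)}$ and $s'^{(m')}$ commute.
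2. $s^{(2)}s^{(3)}s^{(4)}=1$ for every $s$.
3. $\pi_ms^{(1)}\pi_m=s^{(m)}$ for every $s$ and $m=2,3,4$.
4. Let $W=s_1\cdots s_N$ be a relator of $G_n$ or one of the words $r_1,r_2$, and let $m\in\{2,3,4\}$. Take variables $u_0,\dots,u_N$ with $u_N=\pi_m$, and impose $s_j^{(1)}u_js_j^{(1)}=u_{j-1}$. If $W$ is a relator, $u_0$ is the variable $\pi_m$ itself. If $W=r_l$, then $u_0$ is new and $\{u_0,\pi_m\}$ is a pair of kind $l$.
5. The marked triple is $J^{(1)}J^{(2)}J^{(3)}=\iota$.

There are $O(n)$ types, and every variable belongs to a triple. The system has two properties.

**(i)** *If $r_1^pr_2^{p'}=J$, then $\iota$ is a product of $6|p|$ defects of kind 1 and $6|p'|$ defects of kind 2.*

In $\Gamma$ we have $W^{(4)}=W^{(2)}W^{(3)}$. In item 4 we have
$$
u_0\pi_m=W^{(1)}(W^{(m)})^{-1}.
$$
For a relator this gives $W^{(1)}=W^{(2)}=W^{(3)}=W^{(2)}W^{(3)}$, so $W^{(1)}=1$. Thus $s\mapsto s^{(1)}$ defines a homomorphism $G_n\to\Gamma$.

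For $W=r_l$, the elements $D_m=W^{(1)}(W^{(m)})^{-1}$ are defects of kind $l$, and $D_2D_3D_4^{-1}=r_l^{(1)}$. So $J^{(1)}$ is a product of $3|p|$ and $3|p'|$ defects of the two kinds. Finally, $\iota=J^{(1)}\pi_4J^{(1)}\pi_4$, which proves (i).

**(ii)** *There is a homomorphism from $\Gamma$ to a group of monomial matrices over $G_n$ which sends $\iota$ to $J\cdot\mathrm{Id}$. It sends every defect of kind $l$ to a diagonal matrix with entries in $\{1,r_l,r_l^{-1}\}$.*

A monomial matrix has one entry from $G_n$ in each row and each column, and zeros elsewhere. Index the rows and columns by the disjoint union of countably infinite sets $Y_1,Y_2,Y_3$. Put $Y_4=Y_2\cup Y_3$.

Send $s^{(m)}$ to the diagonal matrix equal to $s$ on $Y_m$ and to $1$ elsewhere. Send $\pi_m$ to the matrix of a permutation of order two which exchanges $Y_1$ with $Y_m$ and fixes the other indices. Define the $u_j$ by item 4, and the new variables in item 1 as the corresponding products. All relations 1–5 then hold, with $\iota=J\cdot\mathrm{Id}$.

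To extend this solution to the gadgets, we check that $bc=cb$ in each relation $aba=c$. In item 3 this holds because the supports are disjoint. In item 4,
$$
u_{j-1}u_j=s_j^{(1)}\cdot\big(u_js_j^{(1)}u_j\big)
$$
is a product of diagonal involutions supported on $Y_1$ and $Y_m$. It is an involution, so $u_{j-1}$ and $u_j$ commute. Now double the index set, replace each matrix by two diagonal copies of it, and use (B.3) for all gadgets.

For a pair of kind $l$, the matrix of $u_0\pi_m$ is diagonal with entries $1$ and $r_l^{\pm1}$. These entries are central, so conjugation only permutes them. This proves (ii).

**Step 4: diagrams.** We use the two directions of van Kampen's lemma, in the language of pictures [15].

*Proof of (b).* Take an odd diagram on $F$. To a loop on the sphere which avoids the sites of $F$, associate the ordered product of the variables carried by the active bonds that it crosses. The variables are involutions, so this defines a homomorphism from the fundamental group of the punctured sphere to $\Gamma$. A product of suitable loops, one around each puncture, is trivial.

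The loop around an odd marked site gives $\iota$. The loop around any other triple, or around a variable, gives $1$. A pair with $d$ active bonds has $d\in\{0,2,4\}$, and its loop gives a product of at most $d/2$ defects of its kind.

Apply (ii) and read off one diagonal entry. We obtain $r_1^pr_2^{p'}=J$ with $|p|\le n_1$ and $|p'|\le2n_2$. Now (B.1) gives (b).

*Proof of (a).* By (i) applied to $v_i$, the element $\iota$ is a product of $6d_i$ defects of kind 1 and $6d_{t-i}$ defects of kind 2. Lift this identity to the free product of the two-element groups generated by the variables. We get a trivial word which is a product of conjugates of pairs and triples. The pairs occur in the stated numbers, and the marked triple occurs an odd number of times.

Write the letters of this word on a horizontal line. Above the line, join the letters of each pair or triple to a new vertex, and join the mirror letters of its conjugating word by nested arcs. Below the line, join cancelling letters by noncrossing arcs. Discard closed curves.

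The result is a plane multigraph with degrees two and three. Each edge carries a variable, and each vertex meets every variable of its clause exactly once. Draw a subdivision of this graph in $\mathbf Z^2$ and dilate it by two. Every edge is now a path of even length.

For a path carrying $x$, choose a triple containing $x$. Give the interior sites of the path alternately the type $x$ and the type of that triple, beginning and ending with $x$. Declare all bonds of these paths active. The interior triples are even sites.

Enclose the drawing in a square $F_i$. Give its remaining sites any variable as their type, with no active bonds. This is an odd diagram with $n_1=12d_i$ and $n_2=6d_{t-i}$. ∎

## Appendix C

We prove (5.5). The numbers $\theta=\theta_i^g$, $m$ and $H$ are fixed, and $\alpha\to0$. Thus $\beta=\theta\lambda/H\to\infty$. Put $b=\tau+13$ and
$$
\Delta^*=\max_{g'=\pm}\ \sup_F\ e^{4b|F|}\Delta_{g'}(F).
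$$

We first show that $\Delta^*=O(\Delta)$. For $g'=-g$, this follows from (5.4). For $g'=g$, put $N_0=25mH/(8\theta)$, which does not depend on $\alpha$. Sets with $|F|\le N_0$ contribute at most $e^{4bN_0}\Delta$. By (5.3), larger sets contribute at most
$$
e^{-8\beta|F|}\le e^{-25\lambda m}\le\Delta
$$
once $\beta\ge4b$. This proves the claim.

The number of connected sets of a given size, up to translation, is at most exponential. So (5.4) also gives
$$
{\sum_F}'\Delta_{-g}(F)=o(\Delta).\tag{C.1}
$$

Now expand $\rho(\gamma)$ according to the families placed on the $0$-faces of $\gamma$. There are at most $4^{|\gamma|}$ choices. Call a connected component of the sites using one family an *island*. By (5.1), each choice contributes
$$
e^{-\beta m_0}\prod_{\text{islands }F}z_{\sigma(F),g(F)}(F),\tag{C.2}
$$
where $m_0$ is the number of bonds whose ends have opposite $\sigma$. For large $\beta$,
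$$
z_{\sigma,g'}(F)\le(4Ne^{-10\beta})^{|F|}\le e^{-4\beta|F|}.
$$

Match (C.2) with the term of $\rho(\bar\gamma)$ in which every $\sigma$ is reversed. Changing one island at a time, we bound the modulus of their difference by
$$
\sum_F\Delta_{g(F)}(F)\,e^{-\beta m_F},\qquad m_F=m_0+4\sum_{F'\ne F}|F'|.
$$
Every bond crossing $\gamma$ touches an island or joins opposite values of $\sigma$. Hence $|\gamma|\le m_F+4|F|$. For $\beta\ge2b$, each summand is therefore at most
$$
\Delta^*e^{-b|\gamma|}e^{-\beta m_F/2}.
$$
There are at most $|\gamma|$ islands, and $|\gamma|4^{|\gamma|}\le e^{3|\gamma|}$. It follows that
$$
\|\rho-\bar\rho\|\le\Delta^*,\tag{C.3}
$$
and that the terms with $m_F\ge1$ contribute $O(e^{-\beta/2}\Delta^*)$ to $\ell(\rho)$.

Terms without islands cancel exactly. The only remaining terms have a single island $F$ and $m_0=0$. For a contour of sign $+$, this means that $F$ has $\sigma=+$ and all other sites play $B$. Conversely, every finite connected $F$ gives exactly one such contour. Thus, by (C.1),
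$$
-2\ell(\rho)={\sum_F}'\big(\Delta_+(F)-\Delta_-(F)\big)+O(e^{-\beta/2}\Delta^*)=g\,\Delta\,(1+o(1)).
$$
Finally, $\|\rho\|\to0$ by (3.3). Proposition 1(a) and (C.3) give $\varphi-\ell=o(\Delta)$, and (5.5) follows. ∎
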